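# Backward Kolmogorov Transport on the Torus: Self-Interaction Bias and the Limits of Same-Sample Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward Kolmogorov transport (BKT), due to Xu and Ishikawa, moves $M$ independent particles towards the invariant law of a reversible diffusion with a field built from $r$ eigenpairs of the generator. When the coefficients of the field are averages over the particles themselves, the sampling error cancels on the retained modes. We determine how much can be gained by letting $r$ grow with $M$. We work on a torus of dimension $d\ge2$, with a smooth potential, a smooth positive source different from the target, exact eigenpairs, a sufficiently long horizon, and safeguards that are inactive with high probability. For large ranks $r\le M^{1-\kappa}$, with any fixed $\kappa>0$, we prove that the action of each particle on its own velocity produces a deterministic error of order $r^{1-2/d}/M$, and we compute its constant. Optimised over these ranks, the worst-case root mean square error on $C^s$, for an integer $s\ge3$, has exact order $M^{-1/2-s/(2(s+d-2))}$. This is polynomially worse than the optimal randomised rate and never better than $1/M$. In dimension five and higher, large ranks make BKT polynomially worse than independent sampling, also in the sliced 1-Wasserstein distance.

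## 1 Introduction

Suppose that the leading eigenpairs of the generator of a reversible diffusion are known, and that its invariant law $\pi$ is to be represented by $M$ equally weighted particles. Xu and Ishikawa (2026) draw the particles from a source $\mu_0$, expand their density ratio on $r$ eigenfunctions, and apply the heat-flow map of this expansion (Kim and Milman, 2012). They show that estimating the expansion from the transported particles removes the retained modes from the sampling error, and they prove a central limit theorem at fixed $r$. For an integrand with $s$ derivatives, the component that is not removed contributes $r^{-s/d}M^{-1/2}$. If this were the whole error for $r$ close to $M$, BKT would approach the optimal rate $M^{-1/2-s/d}$ of randomised integration (Bakhvalov, 1959; Novak, 1988). We ask whether it does.

The cancellation is a form of moment matching (Glasserman, 2004), whose asymptotic variance for the first two moments is studied by Liu (2025). Portier and Segers (2019) change the weights of a sample instead of its positions, and show under a leverage condition that the first-order description survives for $o(M^{1/2})$ control variates. Hawat et al. (2023) reduce the variance of a Poisson sample by one repulsive displacement, and Chen et al. (2025) obtain fast integration from stationary points of an interacting energy. In two-step estimation, evaluating a fitted function on its own data is known to create a leave-in bias (Cattaneo and Jansson, 2018; Cattaneo et al., 2019). The obstruction found here is of that kind. Those results do not cover BKT, in which the fitted function is the flow of an equation whose velocity oscillates at the scale of the spectral cutoff.

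We prove three results for smooth data on the torus, with exact eigenpairs and $r\le M^{1-\kappa}$. The first is a non-asymptotic expansion of the error with an explicit bias (Theorem 3.1), which for smooth integrands and polynomially growing ranks is the whole leading term (Corollary 3.2). The second gives matching upper and lower bounds for every smooth positive source other than $\pi$, and hence the best rank in this range and the corresponding rate (Theorem 3.3). The third shows that large ranks lose to independent sampling in dimension $d\ge5$ (Corollary 3.4). To our knowledge these are the first lower bounds for BKT with growing rank.

## 2 Setting and notation

Let $\mathbb T^d$ be the product of $d$ unit circles, with uniform probability measure $dx$. Let $\pi=e^{-V}dx$ and $\mu_0=\rho_0\pi$ be probability measures. The operator $L=-\Delta+\nabla V\cdot\nabla$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and real eigenfunctions $\varphi_0=1,\varphi_1,\dots$, orthonormal in $L^2(\pi)$. We write $P_t=e^{-tL}$, and $\Pi$ for the projection onto the span of $\varphi_0,\dots,\varphi_r$.

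Let $\nu$ be the empirical measure of independent points $x_1,\dots,x_M$ with law $\mu_0$. Same-sample BKT uses

$$
\hat\rho_t=\sum_{k=0}^re^{-\lambda_kt}\nu(\varphi_k)\varphi_k,\qquad
\hat v_t=\mathrm{Clip}_{v_{\max}}\Big(-\frac{\nabla\hat\rho_t}{\max\{\hat\rho_t,\varepsilon_0\}}\Big),
$$

where $\mathrm{Clip}_v$ is the projection onto the ball of radius $v$. Its output is $\hat\mu_T=\hat\Phi_T\#\nu$, where $\hat\Phi_t$ is the flow of $\hat v$. The field decays exponentially in time, so $T=\infty$ is allowed.

Population coefficients give $\bar\rho_t=P_t\Pi\rho_0$ and $\bar v_t=-\nabla\log\bar\rho_t$. We write $\bar\Phi_{t,T}$ for the flow of $\bar v$ from $t$ to $T$, and $\bar\Phi_t=\bar\Phi_{0,t}$. The flow of the untruncated field $-\nabla\log P_t\rho_0$ from $0$ to $\infty$ is denoted by $\Phi$.

**Assumptions.** The following hold throughout.

- **(A1)** $d\ge2$, the functions $V$ and $\rho_0$ are $C^\infty$, and $\rho_0>0$.
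- **(A2)** The threshold $\varepsilon_0\in(0,\min\rho_0)$ is fixed, and $\lambda_r^{1/2}\le v_{\max}\le\infty$.
- **(A3)** $r_0\le r\le M^{1-\kappa}$, where $\kappa\in(0,\frac12]$ is fixed and $r_0$ is a sufficiently large constant.

**Notation.** We write $\mu(f)=\int f\,d\mu$, $\|\cdot\|$ for the norm of $L^2(\pi)$, and $\|Z\|_{\mathbb P}=(\mathbb EZ^2)^{1/2}$. Constants, including $r_0$ and those in $\lesssim$ and $\asymp$, may depend on $d,V,\rho_0,\varepsilon_0,\kappa$ and on orders of smoothness. They never depend on $r$, $M$ or $T$. Weyl's law gives $r\sim\omega_d\lambda_r^{d/2}$, where $\omega_d$ is the volume of the unit ball. The truncation error $\tau_r=\|(I-\Pi)\rho_0\|$ decays faster than every power of $r$.

## 3 Error analysis with growing rank

### 3.1 A second-order expansion

**Theorem 3.1 (Self-interaction bias).** *Assume (A1) to (A3). Let $T\in[1,\infty]$, $f\in C^3(\mathbb T^d)$ and $g=f\circ\bar\Phi_T$. Then*

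$$
\hat\mu_T(f)=\int f\hat\rho_T\,d\pi+\nu\big((I-\Pi)g\big)+\frac{r}{2M\lambda_r}\int\nabla\log\rho_0\cdot\nabla g\,dx+\mathcal R(f),
\tag{1}
$$

*where*

$$
\|\mathcal R(f)\|_{\mathbb P}\lesssim\|f\|_{C^3}\Big[\frac r{M\lambda_r}\big(r^{-1/(2d)}+M^{-\kappa/3}\big)+\frac{\tau_r}{\sqrt M}\Big].
\tag{2}
$$

The starting point is the cancellation identity of Xu and Ishikawa (2026, Proposition 4.5), which contains the random function $f\circ\hat\Phi_T$ in place of $g$. The third term of (1) is the effect of that randomness. Its integral is taken against $dx$ for every potential.

To first order, a perturbation $w$ of the initial ratio changes $g$ by $Aw$, where $A$ acts at high frequency like $-\rho_0^{-1}\nabla g\cdot\nabla L^{-1}$. The mean effect of the particles on their own trajectories is $M^{-1}\mathrm{tr}(\rho_0(I-\Pi)A\Pi)$. Only modes next to the cutoff contribute to this trace at leading order, and a skew-symmetry evaluates it (Lemma B.3).

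The main difficulty lies in the nonlinear terms. Their nominal size $(r/M)^2\lambda_r^{-1/2}$ exceeds the bias once $r^{1+1/d}\gg M$. We show that their leading parts are odd under reflection about the particle, and that oddness gains a factor $\lambda_r^{-1/2}$, up to logarithms, at every order of the expansion (Lemmas A.2, B.1 and B.2).

**Corollary 3.2 (Deterministic limit).** *Assume (A1) to (A3), $r\ge M^\kappa$ and $T\ge2\lambda_1^{-1}\log M$. For $f\in C^\infty(\mathbb T^d)$, as $M\to\infty$,*

$$
\frac{2M\lambda_r}{r}\big(\hat\mu_T(f)-\pi(f)\big)\longrightarrow-\int(f\circ\Phi)\,\Delta\log\rho_0\,dx\qquad\text{in mean square.}
$$

The limit vanishes for all $f$ only if $\mu_0=\pi$. In dimension two, $r/\lambda_r\to\omega_2$, so $M(\hat\mu_T(f)-\pi(f))$ has the same limit for all ranks between $M^\kappa$ and $M^{1-\kappa}$.

### 3.2 Sharp rates

Define the worst-case error

$$
e_s(M,r)=\sup_{\|f\|_{C^s}\le1}\|\hat\mu_T(f)-\pi(f)\|_{\mathbb P}.
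$$

**Theorem 3.3 (Matching bounds).** *Assume (A1) to (A3), $\mu_0\ne\pi$ and $T\ge2\lambda_1^{-1}\log M$. For every integer $s\ge3$,*

$$
\frac{r^{-s/d}}{\sqrt M}+\frac{r^{1-2/d}}M\ \lesssim\ e_s(M,r)\ \lesssim\ \frac{r^{-s/d}}{\sqrt M}+\frac{r^{1-2/d}}M+\tau_r .
$$

*Consequently, as $M\to\infty$,*

$$
\min_{r_0\le r\le M^{1-\kappa}}e_s(M,r)\asymp M^{-\frac12-\frac{s}{2(s+d-2)}},
$$

*and this order is attained for $r\asymp M^{d/(2(s+d-2))}$.*

The rate is exactly $1/M$ for $d=2$ and is slower for $d\ge3$, however large $s$ is. It is polynomially worse than $M^{-1/2-s/d}$ in every case covered by the theorem. Since the eigenpairs are exact and the flow is not discretised, the loss belongs to the transport itself.

### 3.3 Comparison with independent sampling

Embed $\mathbb T^d$ in $\mathbb R^{2d}$ by the sines and cosines of the angles. Let $SW_1$ be the 1-Wasserstein distance between one-dimensional projections, averaged over all directions.

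**Corollary 3.4 (Dimension five).** *Assume (A1) to (A3), $\mu_0\ne\pi$, $r\ge M^\kappa$ and $T\ge2\lambda_1^{-1}\log M$. Then*

$$
\mathbb E\,SW_1(\hat\mu_T,\pi)\gtrsim r^{1-2/d}/M .
$$

*For $M$ independent samples of $\pi$, and for BKT with population coefficients, the same expectation is $O(M^{-1/2})$. If $d\ge5$ and $r=\lfloor M^a\rfloor$ with $d/(2d-4)<a<1$, same-sample BKT is therefore worse than both by a positive power of $M$.*

The lower bound also holds for the sliced 2-Wasserstein distance, which dominates $SW_1$. For $d\le4$, Theorem 3.3 gives $e_3(M,r)=o(M^{-1/2})$ whenever $M^\kappa\le r\le M^{1-\kappa}$. Five is thus the exact threshold for smooth integrands in this range of ranks. The failure occurs although the truncated ratio is positive, and the safeguards are inactive, with probability tending to one.

**Remark 3.5 (Fixed velocity bound).** If $r^{1+2/d}\le M^{1-\kappa}$, the results also hold for any fixed $v_{\max}>\sup_t\|\nabla\log P_t\rho_0\|_\infty$, with $r_0$ depending on $v_{\max}$ (Appendix B.2). For small $\kappa$ this includes the optimal ranks of Theorem 3.3.

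## 4 Concluding remarks

In the setting (A1) to (A3), same-sample coefficients exchange variance for a bias proportional to $r/(M\lambda_r)$, and the balance between the two determines the accuracy of BKT on smooth integrands. This is consistent with the central limit theorem of Xu and Ishikawa (2026, Theorem 4.6), since the bias is negligible at fixed rank.

The lower bounds do not cover $d=1$, the stationary source $\mu_0=\pi$, or ranks of order $M^{1-o(1)}$ and larger. They also leave room for modified schemes. The explicit form of (1) suggests subtracting the bias, and the rate of such a scheme remains open.

## A Preliminary results

The norms of $L^2(dx)$, $L^2(\pi)$ and $L^2(\mu_0)$ are equivalent, and we do not distinguish them in bounds up to constants. We write $\langle n\rangle=1+|n|$.

**Scales.** Put

$$
K=\lambda_r^{1/2},\quad K_t=\min\{K,\max\{1,t^{-1/2}\}\},\quad
\delta=\Big(\frac{K^d}M\Big)^{1/2},\quad
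\delta_t=\Big(\frac{K_t^d}M\Big)^{1/2}e^{-\lambda_1t},\quad
\sigma=\frac\delta K .
$$

Then $K_t$ is nonincreasing, $\delta\lesssim M^{-\kappa/2}$ and $\sigma^2\asymp r/(M\lambda_r)$. Since $d\ge2$,

$$
\delta_t\le\sigma K_te^{-\lambda_1t}\le\delta e^{-\lambda_1t},\qquad M^{-1/2}\le\delta/K,\qquad\min\{t,1\}\le K_t^{-2}.
\tag{3}
$$

From $\int_0^\infty K_t^2e^{-\lambda_1t}dt\lesssim\log K$ we obtain

$$
\int_0^\infty K_t\delta_t\,dt\lesssim\sigma\log K,\qquad\int_0^\infty K_t^2\delta_t\,dt\lesssim\delta\log K .
\tag{4}
$$

**The population flow.** Elliptic regularity gives $\|u\|_{H^m}\asymp\|(1+L)^{m/2}u\|$. For smooth $u$ it follows that $\|(I-\Pi)u\|_{C^m}=O(K^{-N})$ for all $m,N$. It also follows that $\|\bar\rho_t-1\|_{C^m}\lesssim e^{-\lambda_1t}$.

For $r\ge r_0$ the maximum principle gives $\bar\rho_t\ge(\varepsilon_0+\min\rho_0)/2$, so $\|\bar v_t\|_{C^m}\lesssim e^{-\lambda_1t}$. By Grönwall's inequality, the maps $\bar\Phi_{t,T}$ and their inverses have uniformly bounded derivatives of each order, and $\bar\Phi_T\to\Phi$ uniformly as $r,T\to\infty$.

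**Spectral shells.** Let $Q_n$ be the projection onto the Fourier modes $\ell\in\mathbb Z^d$ with $n\le|\ell|<n+1$. Let $S_n$ be the projection onto the $\varphi_k$ with $n\le\lambda_k^{1/2}<n+1$. We have

$$
H:=e^{-V/2}Le^{V/2}=-\Delta+W
$$

with $W$ smooth. By the min-max principle, the eigenvalues of $L$ and $-\Delta$ differ by at most $\|W\|_\infty$. Both $Q_n$ and $S_n$ therefore have rank $O(\langle n\rangle^{d-1})$. In particular,

$$
\|\partial^\alpha Q_nu\|_\infty\lesssim\langle n\rangle^{|\alpha|+(d-1)/2}\|Q_nu\| .
\tag{5}
$$

**Lemma A.1.** *For a fixed smooth function $a$ and every $N$, the operators $Q_naQ_m$, $Q_naS_m$, $S_naQ_m$ and $S_naS_m$ have norm $O(\langle n-m\rangle^{-N})$.*

*Proof.* The first norm is at most $\sum_{|\ell|\ge|n-m|-1}|\hat a(\ell)|$.

Fix $m$, let $S_m'=e^{-V/2}S_me^{V/2}$, and put $G_n=Q_nS_m'$. Then

$$
(-\Delta)G_n-G_nH=-Q_nWS_m' .
$$

For $|n-m|\ge2$, the spectra of $-\Delta$ on the range of $Q_n$ and of $H$ on the range of $S_m'$ lie in intervals at distance at least $|n-m|$. For self-adjoint matrices $A_1,A_2$ with spectra in disjoint intervals, the equation $A_1G-GA_2=Y$ has the unique solution $\pm\int_0^\infty e^{\mp uA_1}Ye^{\pm uA_2}du$, with the sign chosen so that the integral converges. Hence

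$$
\|G_n\|\le|n-m|^{-1}\sum_l\|Q_nWQ_l\|\,\|G_l\| .
$$

Starting from $\|G_l\|\le1$, each application gains one power of $\langle n-m\rangle^{-1}$. The remaining bounds follow by taking adjoints and inserting $\sum_lQ_l=I$ on both sides of each smooth multiplier. ∎

Let $p_t(z,y)=\sum_{k\le r}e^{-\lambda_kt}\varphi_k(z)\varphi_k(y)$, and define

$$
q_{t,\alpha}(x,y)=K_t^{-|\alpha|}\,\partial_z^\alpha\Big[\frac{p_t(z,y)}{\bar\rho_t(z)}-1\Big]_{z=\bar\Phi_t(x)} .
$$

These kernels satisfy $\int q_{t,\alpha}(x,y)\,d\mu_0(y)=0$. Part (d) of the next lemma is a case of the local Weyl law of Hörmander (1968), and the proof recovers it.

**Lemma A.2 (Size and parity of the kernels).**

*(a) For $q=q_{t,\alpha}$,*

$$
|q|\lesssim M\delta\delta_t,\qquad\sup_x\|q(x,\cdot)\|+\sup_y\|q(\cdot,y)\|\lesssim M^{1/2}\delta_t,\qquad\|q\|_{\rm op}\lesssim e^{-\lambda_1t}.
$$

*(b) If $|\alpha|$ is odd, then $|q_{t,\alpha}(x,x)|\lesssim M\delta\delta_t/K_t$.*

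*(c) Let $n\ge2$ and $q_i=q_{t_i,\alpha_i}$ with $t_i\le t$. The integral of $M^{1-n}|q_1\cdots q_n|$ in either variable is $O(\prod_i\delta_{t_i})$. If $\sum_i|\alpha_i|$ is odd, then*

$$
M^{1-n}\Big|\int\prod_iq_i(x,y)\,d\mu_0(y)\Big|\lesssim K_t^{-1}\prod_i\delta_{t_i}.
$$

*(d) $p_0(x,x)e^{-V(x)}=r+O(K^{d-1})$.*

*Proof.* The first assertion of (c) follows from (a), by bounding two factors in $L^2$ and the others uniformly. For $t\ge1$, elliptic regularity gives $|q_{t,\alpha}|\lesssim e^{-\lambda_1t}$, which proves (a), and the parity statements claim no gain because $K_t=1$. We may therefore assume $t\le1$.

*Step 1: comparison with the flat kernel.* Let $\phi(u)=e^{-tu^2}\mathbf 1_{u\le K}$ and

$$
D_t(z)=\sum_{\ell\in\mathbb Z^d}\phi(|\ell|)e^{i\ell\cdot z}.
$$

Write $F=P_t\Pi$, and let $F^0$ be convolution with $D_t$. For a fixed smooth $a$, put $E=Fa-aF^0$. In terms of kernels with respect to $dy$,

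$$
p_t(z,y)e^{-V(y)}a(y)=a(z)D_t(z-y)+E(z,y).
\tag{6}
$$

The numbers $\gamma_i=\phi(i)-\phi(i+1)$, $i\ge0$, form a probability distribution with tails $\phi(j)\le e^{1-j^2/K_t^2}$. Thus $\sum_i\gamma_i\langle i\rangle^p\lesssim K_t^p$ for $p\ge0$.

The eigenvalues of $F$ on the range of $S_j$ lie in $[\phi(j+1),\phi(j)]$, even if the cutoff splits a multiple eigenvalue. The same holds for $F^0$ on the range of $Q_j$. Now write

$$
Q_nEQ_m=\sum_jQ_nS_j\big(FS_jaQ_m-S_jaQ_mF^0\big).
$$

The bracket has norm at most a constant times $\|S_jaQ_m\|\sum_i\gamma_i$, where $i$ runs from $\min\{j,m\}$ to $\max\{j,m\}$. For such $i$, we have $\langle m-i\rangle\le\langle j-m\rangle$ and $\langle n-i\rangle\le\langle n-j\rangle\langle j-m\rangle$. Lemma A.1 gives, for every $N$,

$$
\|Q_nEQ_m\|\lesssim\sum_i\gamma_i\langle n-i\rangle^{-N}\langle m-i\rangle^{-N}.
$$

Hence $\sum_{n,m}\langle n\rangle^p\langle m\rangle^{p'}\|Q_nEQ_m\|\lesssim K_t^{p+p'}$ for $p,p'\ge0$. Together with (5), this yields

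$$
\begin{gathered}
\|\partial^\beta E\|_{\rm op}\lesssim K_t^{|\beta|},\qquad|\partial_z^\beta E(z,y)|\lesssim K_t^{|\beta|+d-1},\\
\sum_m\|Q_m\partial_z^\beta E(z,\cdot)\|+\|\partial_z^\beta E(\cdot,y)\|\lesssim K_t^{|\beta|+(d-1)/2}.
\end{gathered}
\tag{7}
$$

By its Fourier series, $D=K_t^{-|\beta|}\partial^\beta D_t$ has bounded Fourier coefficients and satisfies

$$
\|D\|_\infty\lesssim K_t^d,\quad\|D\|\lesssim K_t^{d/2},\quad\sup_m\|Q_mD\|\lesssim K_t^{\frac{d-1}2},\quad\sum_m\|Q_mD\|\lesssim K_t^{\frac{d+1}2}.
\tag{8}
$$

Part (a) follows from (6) with $a=e^V$, the Leibniz rule and the change of variables $z=\bar\Phi_t(x)$. Taking $a=1$ and $t=0$ gives $p_0(x,x)e^{-V(x)}=D_0(0)+O(K^{d-1})$. The left side integrates to $r+1$, which proves (d).

*Step 2: parity.* Call a function $u(y)$ *small at time $t$* if

$$
\|u\|_\infty\lesssim K_t^{d-1},\qquad\sum_m\|Q_mu\|\lesssim K_t^{(d-1)/2}.
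$$

By (7) and (8), the functions $K_t^{-|\beta|}\partial_z^\beta E(z,\cdot)$ and $K_t^{-|\beta|-1}\partial^\beta D_t(z-\cdot)$ are small. So is any fixed smooth function.

Let $c=1$ or $c=\rho_0e^{-V}$, and apply (6) with $a=ce^V$. Since $|\bar\Phi_t(x)-x|\lesssim t\le K_t^{-2}$, the Leibniz rule and the mean value formula give

$$
q_{t,\alpha}(x,y)c(y)=b(x)K_t^{-|\alpha|}\partial^\alpha D_t(x-y)+u_x(y),
\tag{9}
$$

with $|b|\lesssim1$ and $u_x$ small. The function $D_t$ is even, so (b) follows by taking $y=x$.

For (c), absorb the density $\rho_0e^{-V}$ into the first factor and expand the product with (9). The product of the main terms is odd in $x-y$ and integrates to zero. Every other product contains a small factor.

If $n\ge3$, bound that factor uniformly, two others in $L^2$, and the rest uniformly. The small factor gains $K_{t_i}^{-1}\le K_t^{-1}$ over the bound obtained from (a). If $n=2$, let $u$ be the small factor and $v$ the other one. Then

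$$
\Big|\int uv\,dy\Big|\le\sum_m\|Q_mu\|\cdot\sup_m\|Q_mv\|\lesssim(K_{t_1}K_{t_2})^{(d-1)/2}\lesssim M\delta_{t_1}\delta_{t_2}/K_t .
$$

This proves (c). ∎

## B Proof of the expansion

Normalise $\|f\|_{C^3}\le1$ and put $g_t=f\circ\bar\Phi_{t,T}$. Then $g_0=g$, $\|g_t\|_{C^3}\lesssim1$ and $\partial_tg_t+\bar v_t\cdot\nabla g_t=0$. Set

$$
\xi=\nu-\mu_0,\qquad w=\hat\rho_0-\bar\rho_0=\sum_{k\le r}\xi(\varphi_k)\varphi_k,\qquad\eta_t=\frac{P_tw}{\bar\rho_t},\qquad\zeta=\xi-w\pi .
$$

We have $\hat\rho_t=\bar\rho_t(1+\eta_t)$ and $\zeta(h)=\xi((I-\Pi)h)$. The linear response of $g$ is the operator

$$
Au=-\int_0^T\big[\nabla g_t\cdot\nabla(P_tu/\bar\rho_t)\big]\circ\bar\Phi_t\,dt .
$$

### B.1 Monomials in the fluctuation

The basic random variables are

$$
Y_{t,\alpha}(x)=K_t^{-|\alpha|}\partial^\alpha\eta_t(\bar\Phi_t(x))=\frac1M\sum_jq_{t,\alpha}(x,x_j).
$$

A *monomial* is a product $\mathcal Y=\prod_{i=1}^nY_{t_i,\alpha_i}$. Its *weight* is $[\mathcal Y]=\prod_i\delta_{t_i}$. It is *odd* or *even* according to the parity of $\sum_i|\alpha_i|$. Constants may depend on $n$ and on the $\alpha_i$.

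**Lemma B.1.** *Let $\mathcal Y$ be a monomial and let $c$ be a deterministic function with $|c|\le1$. Then $(\mathbb E|\mathcal Y(x)|^p)^{1/p}\lesssim[\mathcal Y]$ for every fixed $p\ge1$, and*

$$
\|\zeta(c\mathcal Y)\|_{\mathbb P}\lesssim\delta[\mathcal Y].
$$

*If $\mathcal Y$ is odd and all its times are at most $t$, then*

$$
\|\zeta(c\mathcal Y)\|_{\mathbb P}\lesssim\delta[\mathcal Y]/K_t .
$$

*Proof.* Let $t$ bound all the times of $\mathcal Y$. For $S\subset\{1,\dots,n\}$, let $q_S$ and $\mathcal Y_S$ be the products over $i\in S$. A superscript $(j)$ means that the term containing $x_j$ is deleted from each sum defining a factor.

*Step 1: moments.* Expand $\mathbb E\mathcal Y(x)$ and group equal sample indices. The result is a sum over partitions of $\{1,\dots,n\}$, with coefficients in $[0,1]$, of the products over blocks

$$
\prod_SM^{1-|S|}\int q_S(x,y)\,d\mu_0(y).
$$

Singleton blocks vanish. Lemma A.2(c) therefore gives $|\mathbb E\mathcal Y(x)|\lesssim[\mathcal Y]$. If $\mathcal Y$ is odd, every partition has an odd block, so $|\mathbb E\mathcal Y(x)|\lesssim[\mathcal Y]/K_t$. Applying the first bound to even powers gives all moments. These bounds persist when sample points are deleted.

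*Step 2: spatial averages.* We have

$$
\mathcal Y(x)-\mathcal Y^{(j)}(x)=\sum_{S\ne\emptyset}M^{-|S|}q_S(x,x_j)\,\mathcal Y_{S^c}^{(j)}(x).
\tag{10}
$$

By independence and Lemma A.2(a),

$$
\|\mathcal Y(x)-\mathcal Y^{(j)}(x)\|_{\mathbb P}\lesssim M^{-1/2}[\mathcal Y].
\tag{11}
$$

The kernel $M^{-|S|}q_S$ has operator norm $O(M^{-1/2}[\mathcal Y_S]/K_t)$. For $|S|=1$ this follows from Lemma A.2(a) and $d\ge2$. For $|S|\ge2$, Schur's test and Lemma A.2(c) give $O(M^{-1}[\mathcal Y_S])$, which suffices by (3).

Let $\mathcal I=\int c\mathcal Y\,d\mu_0$. The Efron–Stein inequality in the form $\mathrm{Var}\,\mathcal I\le\sum_j\mathbb E(\mathcal I-\mathcal I^{(j)})^2$ (Boucheron et al., 2013, Theorem 3.1), together with (10), gives $\mathrm{Var}\,\mathcal I\lesssim[\mathcal Y]^2/K_t^2$. With Step 1,

$$
\|\mu_0(c\mathcal Y)\|_{\mathbb P}\lesssim[\mathcal Y],\qquad\text{and}\qquad\|\mu_0(c\mathcal Y)\|_{\mathbb P}\lesssim[\mathcal Y]/K_t\ \text{ if }\mathcal Y\text{ is odd.}
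\tag{12}
$$

*Step 3: leave-one-out averages.* We use the second-moment argument of algorithmic stability (see Bousquet and Elisseeff, 2002). Put

$$
\chi_j=c(x_j)\mathcal Y^{(j)}(x_j)-\mu_0(c\mathcal Y^{(j)}).
$$

Then $\mathbb E\chi_j^2\lesssim[\mathcal Y]^2$. For $i\ne j$, the variables $\chi_j$ and $\chi_j^{(i)}$ are centred in $x_j$, and $\chi_i^{(j)}$ does not depend on $x_j$. Hence, by (11) for the sample with one point deleted,

$$
|\mathbb E\chi_i\chi_j|=\big|\mathbb E(\chi_i-\chi_i^{(j)})(\chi_j-\chi_j^{(i)})\big|\lesssim M^{-1}[\mathcal Y]^2 .
$$

Using (11) once more, we obtain

$$
\Big\|\frac1M\sum_jc(x_j)\mathcal Y^{(j)}(x_j)-\mu_0(c\mathcal Y)\Big\|_{\mathbb P}\lesssim M^{-1/2}[\mathcal Y].
\tag{13}
$$

This includes the empty monomial $\mathcal Y=1$.

*Step 4: conclusion.* Put $c_S(x)=c(x)M^{-|S|}q_S(x,x)$. For $S\ne\emptyset$, Lemma A.2(a) gives $|c_S|\lesssim\delta[\mathcal Y_S]$. If $\mathcal Y_S$ is odd, Lemma A.2(b) gives a further factor $1/K_t$. Evaluate (10) at $x=x_j$ and apply (13) to each term. This gives

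$$
\Big\|\xi(c\mathcal Y)-\sum_{S\ne\emptyset}\mu_0(c_S\mathcal Y_{S^c})\Big\|_{\mathbb P}\lesssim M^{-1/2}[\mathcal Y]\le\delta[\mathcal Y]/K .
$$

By (12), each summand has norm $O(\delta[\mathcal Y])$. If $\mathcal Y$ is odd, one of $\mathcal Y_S$ and $\mathcal Y_{S^c}$ is odd, and the summand gains $1/K_t$.

Finally, $w=\bar\rho_0Y_{0,0}$. The monomial $Y_{0,0}\mathcal Y$ has weight $\delta[\mathcal Y]$ and the parity of $\mathcal Y$, so (12) bounds $\int c\mathcal Yw\,d\pi$ as required. ∎

A *polynomial* is a superposition $\int c_u(x)\mathcal Y_u(x)\,m(du)$ of monomials, with a deterministic measure $m$ and deterministic coefficients. Degrees and derivative orders are bounded in terms of $\kappa$. Its *size*, in the given representation, is $\int\|c_u\|_\infty[\mathcal Y_u]\,m(du)$. It is odd or even if all its monomials are. Size is subadditive and submultiplicative. By Minkowski's inequality, Lemma B.1 holds for polynomials with size in place of weight.

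### B.2 Expansion of the flow

Let $J=2+\lceil1/\kappa\rceil$, so that $\delta^{J-2}\lesssim M^{-1/2}\lesssim1/K$. For a small $\theta>0$, let $\Omega$ be the event

$$
\|\partial^\alpha\eta_t\|_\infty\le M^\theta K_t^{|\alpha|}\delta_t\qquad\text{for all }t\ge0\text{ and }|\alpha|\le J+1 .
$$

Then $\mathbb P(\Omega^c)=O(M^{-p})$ for every $p$. Indeed, for $t\le1$ the derivatives of $\eta_t(z)$ and their thresholds are Lipschitz in $(t,z)$, with deterministic constants polynomial in $M$. The moments in Lemma B.1 and a union bound over a grid of polynomial size give the inequalities with $M^{\theta/2}$ in place of $M^\theta$. For $t\ge1$, use $\|P_tw\|_{C^{J+1}}\lesssim e^{-\lambda_1t}\|P_{1/2}w\|$.

We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\lesssim M^{C\theta}b$ on $\Omega$, uniformly in $x$ and $t$, with $C$ independent of $\theta$. Only finitely many such exponents occur, and we fix $\theta$ so that each satisfies $C\theta\le\kappa/6$. A polynomial of size $b$ is $O_\prec(b)$.

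On $\Omega$, for $r_0$ large, we have $\hat\rho_t\ge\varepsilon_0$ and

$$
|\nabla\log\hat\rho_t|\le|\bar v_t|+O(M^\theta K\delta)\le K .
$$

Thus the safeguards are inactive. If $r^{1+2/d}\le M^{1-\kappa}$, then $M^\theta K\delta\to0$, while $\bar v_t\to-\nabla\log P_t\rho_0$ uniformly. This proves Remark 3.5.

**Lemma B.2.** *On $\Omega$,*

$$
f\circ\hat\Phi_T=g+Aw+N'+\int_0^TN_t\,dt+O_\prec(\delta\sigma^2).
$$

*Here $N'$ is a polynomial of size $O(\sigma^2\log^2K)$. Each $N_t$ is an odd polynomial, with all times at most $t$, of size $O(\sigma K_t^2\delta_t\log K)$.*

*Proof.* Fix $x$ and lift the trajectories to $\mathbb R^d$. Write $X_t=\bar\Phi_t(x)$ and $\hat\Phi_t(x)=X_t+Z_t$, and set

$$
b_t(y)=-\nabla\log(1+\eta_t)(X_t+y),\qquad\ell_t=-\nabla\eta_t(X_t),\qquad B_t=-\nabla^2\eta_t(X_t).
$$

Then $\dot Z_t=\bar v_t(X_t+Z_t)-\bar v_t(X_t)+b_t(Z_t)$. Differentiating $g_t(X_t+Z_t)$ gives the Alekseev–Gröbner formula

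$$
f(\hat\Phi_T(x))-g(x)=\int_0^T\nabla g_t(X_t+Z_t)\cdot b_t(Z_t)\,dt .
\tag{14}
$$

We have $\|\partial^\alpha b_t\|_\infty\prec K_t^{1+|\alpha|}\delta_t$ for $|\alpha|\le2$. Since $K_t\sigma\le\delta$, for $y\prec\sigma$ we also have

$$
b_t(y)-\ell_t\prec\delta K_t\delta_t,\qquad Db_t(y)-B_t\prec\delta K_t^2\delta_t .
\tag{15}
$$

*Step 1: reduction to a symmetric equation.* With zero initial values, define

$$
\dot z_t=b_t(z_t),\qquad\dot Z^1_t=D\bar v_t(X_t)Z^1_t+\ell_t,\qquad\dot U^1_t=D\bar v_t(X_t)Z^1_t,
$$

and put $U_t=Z_t-z_t$. By (4), $\int_0^\infty\|Db_t\|_\infty dt\lesssim1$ on $\Omega$. Grönwall's inequality, (3), (4) and (15) give

$$
Z_t,\ z_t,\ Z_t^1\prec\sigma,\qquad Z_t-Z^1_t\prec\delta\sigma,\qquad U_t\prec\sigma\min\{t,1\}\le\sigma K_t^{-2}.
$$

Moreover,

$$
\dot U_t-\dot U^1_t=\big[\bar v_t(X_t+Z_t)-\bar v_t(X_t)-D\bar v_t(X_t)Z^1_t\big]+\big[b_t(Z_t)-b_t(z_t)\big]\prec\delta\sigma e^{-\lambda_1t},
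$$

so $U_t-U^1_t\prec\delta\sigma K_t^{-2}$. By (15) and $\|g_t\|_{C^3}\lesssim1$, the integrand of (14) equals

$$
\nabla g_t(X_t)\cdot b_t(z_t)+\Big\{\nabla^2g_t(X_t)[Z^1_t,\ell_t]+\nabla g_t(X_t)\cdot B_tU^1_t\Big\}+O_\prec(\delta\sigma K_t\delta_t).
$$

The error integrates to $O_\prec(\delta\sigma^2)$. Let $N'$ be the integral of the term in braces. The entries of $\ell_t$, $B_t$, $Z^1_t$ and $U^1_t$ are polynomials of degree one, with sizes at most constant multiples of

$$
K_t\delta_t,\qquad K_t^2\delta_t,\qquad\sigma\log K,\qquad\sigma K_t^{-2}\log K,
$$

respectively. By (4), $N'$ has the stated size.

*Step 2: odd approximations.* The Taylor polynomial of $\eta_t(X_t+y)$ of order $J$ is

$$
\vartheta_t(y)=\sum_{|\alpha|\le J}Y_{t,\alpha}(x)\frac{(K_ty)^\alpha}{\alpha!}.
$$

Put $\tilde b_t=-\nabla\vartheta_t\sum_{i=0}^J(-\vartheta_t)^i$. For $y\prec\sigma$, Taylor's formula gives $\tilde b_t(y)-b_t(y)\prec\delta^JK_t\delta_t$. Define the Picard iterates

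$$
z^{[0]}_t=0,\qquad z^{[i+1]}_t=\int_0^t\tilde b_u(z^{[i]}_u)\,du .
$$

We claim that the entries of $z^{[i]}_t$, $i\le J$, are odd polynomials with times at most $t$ and size $O(\sigma\log K)$. Suppose that a vector $y$ has these properties. Then $\vartheta_t(y)$ is even and $\nabla\vartheta_t(y)$ is odd, so $\tilde b_t(y)$ is odd. The vector $K_ty$ has size $O(K_t\sigma\log K)=O(1)$. Hence $\tilde b_t(y)$ is the sum of $\ell_t$ and an odd polynomial of size

$$
O\big(K_t\delta_t(K_t\sigma\log K+\delta_t)\big)=O(\sigma K_t^2\delta_t\log K).
\tag{16}
$$

In particular $\tilde b_t(y)$ has size $O(K_t\delta_t)$, and (4) closes the induction.

Let $\Delta_i=\sup_t|z^{[i]}_t-z_t|$. By (4),

$$
\Delta_{i+1}\le\int_0^T|\tilde b_t(z^{[i]}_t)-b_t(z_t)|\,dt\prec\delta\Delta_i+\delta^J\sigma .
$$

Since $\Delta_0\prec\sigma$, for $i=J$ the integral is $O_\prec(\delta^J\sigma)=O_\prec(\delta\sigma^2)$. Take

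$$
N_t=\nabla g_t(X_t)\cdot\big(\tilde b_t(z_t^{[J]})-\ell_t\big).
$$

Its size is given by (16), and $\int_0^T\nabla g_t(X_t)\cdot\ell_t\,dt=Aw(x)$. ∎

### B.3 The linear response

Traces of the kind computed next are familiar from second-order Szegő asymptotics (Guillemin and Okikiolu, 1997). Here a direct computation suffices.

**Lemma B.3.**

$$
\Big\|\zeta(Aw)-\frac r{2MK^2}\int\nabla\log\rho_0\cdot\nabla g\,dx\Big\|_{\mathbb P}\lesssim K^{-1/2}\sigma^2 .
$$

*Proof.* Put $\psi_k=(I-\Pi)A\varphi_k$ and $\Gamma(x,y)=\sum_{k\le r}\psi_k(x)\varphi_k(y)$. Then $\zeta(Aw)=\iint\Gamma\,d\xi\,d\xi$ and $\|\Gamma\|^2=\sum_{k\le r}\|\psi_k\|^2$.

*Step 1: reduction to the diagonal.* Let $\tilde\Gamma$ be $\Gamma$ centred under $\mu_0$ in both variables, so that

$$
\zeta(Aw)=M^{-2}\sum_{i,j}\tilde\Gamma(x_i,x_j).
$$

Off-diagonal terms with different sets $\{i,j\}$ are orthogonal, so the off-diagonal part has norm $O(\|\Gamma\|/M)$. Replacing $\tilde\Gamma$ by $\Gamma$ on the diagonal has the same cost.

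By Cauchy–Schwarz and Lemma A.2(d), the function $x\mapsto\Gamma(x,x)$ has $L^2$ norm $O(K^{d/2}\|\Gamma\|)$. Thus $M^{-2}\sum_j\Gamma(x_j,x_j)$ has standard deviation $O(\delta\|\Gamma\|/M)$. Therefore

$$
\|\zeta(Aw)-\mathcal T/M\|_{\mathbb P}\lesssim\|\Gamma\|/M,\qquad
\mathcal T=\sum_{k\le r}\langle(I-\Pi)(\rho_0\varphi_k),A\varphi_k\rangle_\pi .
\tag{17}
$$

*Step 2: the principal part of $A$.* Let $a=\nabla g/\bar\rho_0$. For $k\ge1$,

$$
A\varphi_k=-\int_0^Te^{-\lambda_kt}h_t\,dt,\qquad h_t=[\nabla g_t\cdot\nabla(\varphi_k/\bar\rho_t)]\circ\bar\Phi_t .
$$

We have $\|h_t\|_{H^1}+\|\partial_th_t\|\lesssim\lambda_k$ and $\|h_0-a\cdot\nabla\varphi_k\|\lesssim1$. Since $T\ge1$, it follows that

$$
\|A\varphi_k\|_{H^1}\lesssim1,\qquad\|A\varphi_k+\lambda_k^{-1}a\cdot\nabla\varphi_k\|\lesssim\lambda_k^{-1}.
\tag{18}
$$

The first bound also holds for $k=0$, by the exponential decay of $\bar\rho_t-1$.

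*Step 3: the norm of $\Gamma$.* The first bound in (18) gives $\|\psi_k\|\lesssim1/K$. Since $a$ is bounded in $C^2$, the function

$$
(L-\lambda_k)(a\cdot\nabla\varphi_k)=[L,a\cdot\nabla]\varphi_k
$$

has norm $O(\lambda_k)$. On the range of $I-\Pi$ we have $L\ge K^2$. For $0<\lambda_k<K^2$, the second bound in (18) therefore gives $\|\psi_k\|\lesssim\lambda_k^{-1}+(K^2-\lambda_k)^{-1}$. With $n=\lfloor\lambda_k^{1/2}\rfloor$, for all $k\le r$,

$$
\|\psi_k\|^2\lesssim\min\{K^{-2},\langle n\rangle^{-4}\}+K^{-2}\langle K-n\rangle^{-2}.
$$

Each $n\le K$ corresponds to $O(K^{d-2}\langle n\rangle)$ indices. Summation gives $\|\Gamma\|^2\lesssim K^{d-3}$.

*Step 4: the trace.* The operator $\mathcal X=a\cdot\nabla+\frac12e^V\mathrm{div}(e^{-V}a)$ is skew-symmetric in $L^2(\pi)$. For $k\le r$,

$$
\|(I-\Pi)(\rho_0\varphi_k)\|\lesssim\langle K-n\rangle^{-4},\qquad
\|A\varphi_k+K^{-2}\mathcal X\varphi_k\|\lesssim K^{-2}\langle K-n\rangle^2 .
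$$

The first bound follows from Lemma A.1. For the second, the left side is $O(1)$ when $n<K/2$. When $n\ge K/2$, use (18) and $\lambda_k^{-1}-K^{-2}\lesssim K^{-3}\langle K-n\rangle$. Summing over shells gives

$$
\mathcal T=-K^{-2}\sum_{k\le r}\langle(I-\Pi)(\rho_0\varphi_k),\mathcal X\varphi_k\rangle_\pi+O(K^{d-3}).
$$

The contribution of $\Pi$ vanishes exactly, since

$$
\sum_{k,l\le r}\langle\rho_0\varphi_k,\varphi_l\rangle_\pi\langle\varphi_l,\mathcal X\varphi_k\rangle_\pi
$$

pairs a symmetric matrix with a skew-symmetric one. For the contribution of $I$, integration by parts gives

$$
\langle\rho_0\varphi_k,\mathcal X\varphi_k\rangle_\pi=\frac12\int\rho_0\,\mathrm{div}(e^{-V}a\varphi_k^2)\,dx=-\frac12\int(a\cdot\nabla\rho_0)\,\varphi_k^2\,d\pi .
$$

By Lemma A.2(d) and $\|\bar\rho_0-\rho_0\|_\infty\lesssim1/K$,

$$
\mathcal T=\frac1{2K^2}\int(a\cdot\nabla\rho_0)\,p_0(x,x)\,d\pi+O(K^{d-3})
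=\frac r{2K^2}\int\nabla\log\rho_0\cdot\nabla g\,dx+O(K^{d-3}).
$$

Insert this into (17). For $d\ge2$, the total error satisfies $(K^{d-3}+K^{(d-3)/2})/M\lesssim K^{-1/2}\sigma^2$. ∎

### B.4 Proof of Theorem 3.1

On $\Omega$, the probability measures $\hat\rho_t\pi$ solve the continuity equation with velocity $\hat v_t$. Hence $\hat\Phi_T\#(\hat\rho_0\pi)=\hat\rho_T\pi$, as in Xu and Ishikawa (2026, Proposition 3.3). Put $N=N'+\int_0^TN_t\,dt$. Since $\nu-\hat\rho_0\pi$ has total variation at most $2$ on $\Omega$, Lemma B.2 gives

$$
\hat\mu_T(f)-\int f\hat\rho_T\,d\pi=(\nu-\hat\rho_0\pi)(g+Aw+N)+O_\prec(\delta\sigma^2).
$$

Outside $\Omega$, the explicit terms are bounded by a fixed power of $M$. Since $\mathbb P(\Omega^c)$ decays faster than every power, the error has norm $O(M^{-\kappa/3}\sigma^2)$ in $\|\cdot\|_{\mathbb P}$.

We have $(\nu-\hat\rho_0\pi)(g)=\nu((I-\Pi)g)$. For the other terms, use

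$$
(\nu-\hat\rho_0\pi)(h)=\zeta(h)+\langle(I-\Pi)\rho_0,h\rangle_\pi .
$$

Lemma B.3 evaluates $\zeta(Aw)$. Lemmas B.1 and B.2, with (4), give

$$
\|\zeta(N)\|_{\mathbb P}\lesssim\delta\sigma^2\log^2K+\int_0^T\frac\delta{K_t}\,\sigma K_t^2\delta_t\log K\,dt\lesssim\delta\sigma^2\log^2K\lesssim M^{-\kappa/3}\sigma^2 .
$$

The polynomial $N$ has size $O(K\sigma^2\log^2K)$. Its pairing with $(I-\Pi)\rho_0$ therefore has norm $O(\tau_rK\sigma^2\log^2K)=O(K^{-1/2}\sigma^2)$.

Finally, for deterministic $h$, independence and the operator bound of Lemma A.2(a) give

$$
\|\langle h,Y_{t,\alpha}\rangle_\pi\|_{\mathbb P}\lesssim M^{-1/2}e^{-\lambda_1t}\|h\| .
$$

The function $Aw$ is a time integral of the variables $K_tY_{t,\alpha}$, $|\alpha|=1$, with bounded deterministic coefficients, and $\int_0^\infty K_te^{-\lambda_1t}dt\lesssim1$. Its pairing with $(I-\Pi)\rho_0$ thus has norm $O(\tau_rM^{-1/2})$. Since $K\asymp r^{1/d}$, these bounds prove (1) and (2). ∎

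## C Proofs of the rates

We have $\mathbb E\|\hat\rho_0\|^2\le\|\rho_0\|^2+\|\rho_0\|_\infty r/M\lesssim1$. For $T\ge2\lambda_1^{-1}\log M$, it follows that

$$
\Big\|\int f\hat\rho_T\,d\pi-\pi(f)\Big\|_{\mathbb P}\lesssim M^{-2}\|f\| .
\tag{19}
$$

*Proof of Corollary 3.2.* The function $g$ is bounded in every $C^m$, uniformly in $r$ and $T$. For $r\ge M^\kappa$, both $\|(I-\Pi)g\|$ and $\tau_r$ decay faster than every power of $M$. By (1), (2) and (19), only the bias survives the rescaling. Integrate it by parts and use $\bar\Phi_T\to\Phi$. ∎

*Proof of Theorem 3.3.* If $\|f\|_{C^s}\le1$, then $\|(I-\Pi)g\|\lesssim K^{-s}$. The second term of (1) has standard deviation $O(K^{-s}M^{-1/2})$ and mean $\langle(I-\Pi)\rho_0,g\rangle_\pi=O(\tau_r)$. With (2) and (19), this proves the upper bound.

For the lower bound, let $x^{(1)}$ be the first angle and take $f_i=G_i\circ\bar\Phi_T^{-1}$, where

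$$
G_1=\Pi\log\rho_0,\qquad G_2=K^{-s}\cos\big(\lceil2K\rceil x^{(1)}\big).
$$

Both $f_i$ are deterministic and uniformly bounded in $C^s$.

For $f_1$, the second term of (1) vanishes. The third is at least a constant multiple of $\sigma^2$ for $r\ge r_0$, because

$$
\int\nabla\log\rho_0\cdot\nabla G_1\,dx\longrightarrow\int|\nabla\log\rho_0|^2dx>0 .
$$

For $f_2$, Lemma A.1 gives $\|\Pi G_2\|\lesssim K^{-s-1}$, while $\mathrm{Var}_{\mu_0}(G_2)\gtrsim K^{-2s}$. The second term of (1) therefore has standard deviation at least a constant multiple of $K^{-s}M^{-1/2}$, and the third term is deterministic.

For both functions, (2) and (19) are $o(1)\,(\sigma^2+K^{-s}M^{-1/2})$ as $r_0\to\infty$, uniformly under (A3). Adding the two lower bounds gives

$$
e_s(M,r)\gtrsim\sigma^2+K^{-s}M^{-1/2}.
$$

The term $\sigma^2=K^{d-2}/M$ is nondecreasing in $K$ and the other term is decreasing. They balance at $K^{s+d-2}=M^{1/2}$. The corresponding rank is a positive power of $M$ smaller than $M^{1/2}$, so it satisfies (A3) for large $M$ and makes $\tau_r$ negligible. ∎

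*Proof of Corollary 3.4.* For $r\ge M^\kappa$, the term $\tau_rM^{-1/2}$ is $o(\sigma^2)$. The preceding proof then gives $\mathbb E|\hat\mu_T(f_1)-\pi(f_1)|\gtrsim\sigma^2$.

The function $f_1$ extends to $\mathbb R^{2d}$ with a fixed compact support and uniformly bounded derivatives of each order. Fourier inversion in polar coordinates writes the extension as $\int_{\mathbb S^{2d-1}}h_u(u\cdot x)\,du$, with uniformly Lipschitz functions $h_u$. Hence $|\mu(f_1)-\pi(f_1)|\lesssim SW_1(\mu,\pi)$ for every probability measure $\mu$ on the torus, which proves the lower bound.

For $M$ independent samples of a law with distribution function $F$ on a bounded interval,

$$
\mathbb EW_1\le M^{-1/2}\int\sqrt{F(1-F)}\lesssim M^{-1/2}.
$$

This applies to every projection of $\pi$ and of $\bar\Phi_T\#\mu_0$. With population coefficients the particles are independent with the latter law. Since $\bar\Phi_T\#(\bar\rho_0\pi)=\bar\rho_T\pi$, that law is within $O(\tau_r+M^{-2})$ of $\pi$ in total variation.

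Finally, for $d\ge5$, the inequality $a(1-2/d)-1>-\frac12$ holds exactly when $a>d/(2d-4)$. Such a rank, with $a<1$, satisfies the hypotheses with $\kappa=1-a$ for large $M$. ∎
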